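\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Lie}{\mathcal{L}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}

\title{\bf Certifying the Distance to Unsafe Sets with\\ Sums of Squares of Polylogarithmic Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work shows that the distance of closest approach between trajectories of a polynomial system and an unsafe set can be certified to accuracy $\epsilon$ by a sum-of-squares program of degree polylogarithmic in $1/\epsilon$. The horizon is finite, the sets are compact and basic semialgebraic with ball constraints, and trajectories exist over the horizon and do not re-enter the state set. No uniqueness, constraint qualification, or second-order condition is assumed. The hierarchy of Miller and Sznaier can require degree $\Omega(\epsilon^{-1/4})$, even for a scalar linear system. Moving the distance from the objective into a support constraint gives a barrier program that succeeds at degree $O(\log^9(1/\epsilon))$. When products of constraints are allowed, degree $O(\log^3(1/\epsilon))$ suffices, with bounded degree in the unsafe point. The constants depend on the instance and are not explicit. Degree $\Omega(\log(1/\epsilon))$ is necessary on a planar example. The results cover polyhedral norms, moving shapes, and peak estimation.
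\end{abstract}

\section{Introduction}
\label{sec:intro}

The safety of a dynamical system can be measured by how near its trajectories come to an unsafe set $X_u$. Let $x(t\mid x_0)$ be the solution of $\dot x=f(t,x)$ with initial state $x_0$. Given a state set $X$, an initial set $X_0\subset X$, a horizon $T>0$, and a distance function $c$, the distance of closest approach is
\begin{equation}
\label{eq:dist}
P^*=\min\{c(x(t\mid x_0),y) \ :\ t\in[0,T],\ x_0\in X_0,\ y\in X_u,\ x(t\mid x_0)\in X\}.
\end{equation}
Miller and Sznaier \cite{ms} combined occupation measures with a transport plan to obtain Semidefinite Programs (SDPs) whose values rise to $P^*$ as the degree grows. Their convergence proof gives no rate. Since the size of the SDPs grows quickly with the degree, the central question is how large a degree is needed to certify that the distance exceeds $P^*-\epsilon$.

This paper proves that a degree polylogarithmic in $1/\epsilon$ suffices for every polynomial instance that satisfies the compactness and non-return assumptions of Section \ref{sec:assume}. The program must be changed for this to hold. Instead of minimizing the expected distance, one fixes a level $\gamma$ and asks for a proof that no trajectory meets the set $\{c\le\gamma\}$. Each level is a convex feasibility problem, and $\gamma$ is found by bisection. For a fixed instance, $N$ digits of accuracy are then certified by an SDP of size polynomial in $N$. The program of \cite{ms} can require size exponential in $N$.

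Prior work on rates for occupation-measure hierarchies includes the doubly logarithmic rate of \cite{khj} and the algebraic rates of \cite{stl} for optimal control. These results first approximate a dual solution and then apply an effective form of Putinar's theorem, for which see \cite{bm,ls,optimal}. General degree bounds in that theorem must grow like a power of $1/\epsilon$, even if products of constraints are allowed \cite{stengle}. Faster convergence is known for static problems under local optimality conditions \cite{nie,br}. Static problems also admit Positivstellensatz refutations of a level set \cite{parrilo}, and these have degree independent of the level. Such refutations multiply all constraints together. They do not fit the dynamic program, in which the initial and unsafe constraints interact only through a polynomial that is monotone along a generally transcendental flow.

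The certificate at a fixed level is a barrier function in the sense of \cite{pj}. Converse theorems \cite{pr,ratschan} give conditions under which barrier functions exist. The recent work \cite{xue} proves completeness of a finite-horizon Sum of Squares (SOS) hierarchy without a degree bound. To the best of my knowledge, no polylogarithmic degree bound was known in this generality for barrier functions, peak estimation \cite{fg}, or distance estimation.

The contributions of this paper, under the assumptions of Section \ref{sec:assume}, include:
\begin{itemize}
\item Certificates of degree $O(\log^3(1/\epsilon))$ with products of constraints, and of degree $O(\log^9(1/\epsilon))$ with ordinary Putinar multipliers
\item A bound independent of $\epsilon$ on the degree in the unsafe point in the first case, including for polyhedral norms and moving shapes
\item Examples that force degree $\Omega(\epsilon^{-1/4})$ in the program of \cite{ms}, and degree $\Omega(\log(1/\epsilon))$ for any polynomial barrier function
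\item A converse theorem for compact polynomial families of systems whose trajectories stay in $X$: a member at distance $\delta$ from $X_u$ has an SOS barrier certificate of degree $O(\log^3(2+1/\delta))$
\end{itemize}

The proof uses several established tools: Risler's real Nullstellensatz for analytic germs \cite{risler}, Newman's rational approximation of $|s|$ \cite{newman}, and Ehrenpreis' cutoff functions \cite{hormander}. Clearing Newman's denominators when only a sign matters is an idea of Beigel, Reingold, and Spielman \cite{brs}. The main step here is to carry out that idea inside an SOS identity, so that an analytic refutation separates into the constraints of a barrier program.

Section \ref{sec:prelim} fixes notation and states three tools. Section \ref{sec:program} formulates the level program. Section \ref{sec:finite} gives its truncations and the main theorem, which is proved in Section \ref{sec:proof}. Section \ref{sec:examples} presents the lower bounds. Section \ref{sec:ext} treats polyhedral norms, shapes, and families of systems, and Section \ref{sec:conclusion} concludes. The appendices prove the three tools.

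\section{Preliminaries}
\label{sec:prelim}

\subsection{Notation}

For a list $g=(g_1,\dots,g_r)$ of polynomials, put $g_0=1$. The quadratic module $\Sigma[g]$ consists of the sums $\sum_{j=0}^r\sigma_jg_j$ in which every $\sigma_j$ is SOS. Its truncation $\Sigma[g]_{\le D}$ requires $\deg(\sigma_jg_j)\le D$ for all $j$. For $I\subseteq\{1,\dots,r\}$ write $g^I=\prod_{i\in I}g_i$. The \emph{product list} $g^\times$ consists of all $g^I$ with $I\neq\varnothing$, and it describes the same set as $g$.

Putinar's theorem \cite{putinar} states that if $g$ contains a ball constraint, then every polynomial that is positive on $\{g\ge0\}$ lies in $\Sigma[g]$. The Lie derivative is $\Lie_fv=\partial_tv+f\cdot\nabla_xv$.

\subsection{An Analytic Positivstellensatz}

Let $\R\{u\}$ be the ring of real convergent power series in finitely many variables $u$. The following consequence of classical results is derived in Appendix \ref{app:psatz}.

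\begin{lem}
\label{lem:psatz}
Let $F_1,\dots,F_r,G\in\R\{u\}[y]$. Suppose that for every real $u$ near $0$, the system $F_1\ge0,\dots,F_r\ge0$, $G\neq0$ has no solution $y\in\R^m$. Then there are an integer $N\ge0$ and sums of squares $\sigma_I$ in $\R\{u\}[y]$ such that
\[
G^{2N}+\textstyle\sum_{I\subseteq\{1,\dots,r\}}\sigma_IF^I=0.
\]
\end{lem}

\subsection{Polynomial Approximation}

There are an absolute constant $C_0$ and smooth functions $\theta_k:\R\to[0,1]$, $k\ge1$, such that
\begin{equation}
\label{eq:cutoff}
\theta_k=0\text{ on }(-\infty,-2],\qquad \theta_k=1\text{ on }[-1,\infty),\qquad |\theta_k^{(j)}|\le(C_0k)^j\quad(0\le j\le k).
\end{equation}
They are obtained by convolving a step function with $k$ bumps of width $1/k$ \cite[Section 1.4]{hormander}. At accuracy $e^{-k}$, these cutoffs can be approximated as cheaply as analytic functions. All holomorphic functions below are real at real points.

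\begin{lem}
\label{lem:approx}
Fix a box $B\subset\R^N$, numbers $\rho,K>0$, and an integer $r$. Let $k\ge N+3$ and $u:B\to\R$. Suppose that each $z_0\in B$ has a neighborhood in $B$ on which either $u=0$, or $u$ is the product of a function $a$ and at most $r$ factors of the form $\theta_k(b)$ or $1-\theta_k(b)$. Here $a$ and the functions $b$ are holomorphic on the polydisc of radius $\rho$ about $z_0$, where $|a|\le A$ and $|b|\le K$. Then some polynomial $\tilde u$ satisfies
\[
\deg\tilde u\le Ck,\qquad \norm{u-\tilde u}_{C^1(B)}\le CAe^{-k},
\]
with $C$ depending only on $B,\rho,K,r$.
\end{lem}

Small errors are absorbed by a known Chebyshev argument (compare \cite{gkv}).

\begin{lem}
\label{lem:absorb}
Let $p\in\R[z_1,\dots,z_N]$ have degree at most $D$, and let $M\ge(2D+2)^N\max_{[-1,1]^N}|p|$. Then $M+p\in\Sigma[1-z_1^2,\dots,1-z_N^2]_{\le2D}$. In any group of variables, each term of the representation has at most twice the degree of $p$.
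\end{lem}

Both lemmas are proved in Appendix \ref{app:approx}.

\section{Distance Level Program}
\label{sec:program}

\begin{problem}[Distance Certification]
Given $\epsilon>0$, find an SOS proof of small degree that every trajectory keeps a distance greater than $P^*-\epsilon$ from $X_u$ while it is in $X$.
\end{problem}

\subsection{Assumptions}
\label{sec:assume}

The state is $x\in\R^n$ and the unsafe point is $y\in\R^m$. It will be useful to allow $m\neq n$.
\begin{enumerate}
\item[A1] The sets $X_0\subset X$ and $X_u$ are nonempty. They are described by finite lists of polynomials, as $X_0=\{g\ge0\}$, $X=\{g^X\ge0\}$, and $X_u=\{g^U\ge0\}$. Each list contains the ball constraint $1-\norm{\cdot}_2^2$.
\item[A2] The field $f(t,x)$ is polynomial, and $c=\max(c_1,\dots,c_J)$ for polynomials $c_j(x,y)$.
\item[A3] Every solution starting in $X_0$ exists on $[0,T]$. If it leaves $X$, it does not return during $[0,T]$.
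\end{enumerate}
For compact basic semialgebraic sets, the ball constraints can be appended after scaling. Under A1--A3 the minimum in \eqref{eq:dist} is attained.

\subsection{Measure Program}

For a level $\gamma\in\R$, define the list and the set
\begin{equation}
h_\gamma=\big(t(T-t),\ g^X(x),\ g^U(y),\ \gamma-c_1,\dots,\gamma-c_J\big),\qquad Z_\gamma=\{(t,x,y):h_\gamma\ge0\}.
\end{equation}
The level program asks for a probability measure $\mu_0$ on $X_0$ and nonnegative measures $\mu$ on $[0,T]\times X$ and $\eta$ on $Z_\gamma$ that satisfy Liouville's equation
\begin{equation}
\label{eq:meas}
\langle v(t,x),\eta\rangle=\langle v(0,x),\mu_0\rangle+\langle\Lie_fv,\mu\rangle\qquad\forall v\in\R[t,x].
\end{equation}
An optimal trajectory supplies such measures whenever $\gamma\ge P^*$. The measure $\eta$ merges the terminal measure and the transport plan of \cite{ms}, an option already noted there. The difference is that the cost now restricts the support of $\eta$.

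\subsection{Function Program}

Infeasibility of \eqref{eq:meas} is witnessed by a polynomial barrier function $v(t,x)$ with
\begin{equation}
\label{eq:barrier}
v(0,\cdot)\ge1\ \text{on }X_0,\qquad \Lie_fv\ge0\ \text{on }[0,T]\times X,\qquad v\le0\ \text{on }Z_\gamma.
\end{equation}

\begin{lem}
\label{lem:sound}
Under A1--A3, if \eqref{eq:barrier} has a solution, then $\gamma<P^*$.
\end{lem}
\begin{proof}
Let $(t,x_0,y)$ attain \eqref{eq:dist}. By A3 the trajectory stays in $X$ during $[0,t]$, so $v(t,x(t\mid x_0))\ge1$. Hence $(t,x(t\mid x_0),y)\notin Z_\gamma$, which means that $P^*>\gamma$.
\end{proof}

\section{Finite-Dimensional Programs}
\label{sec:finite}

\subsection{SOS Approximation}

Let $\tilde d=d+\lceil\deg(f)/2\rceil$. The \emph{plain program} of order $d$ and level $\gamma$ asks for $v\in\R[t,x]_{\le2d}$ such that
\begin{subequations}
\label{eq:sos}
\begin{align}
v(0,x)-1&\in\Sigma[g]_{\le2d},\label{eq:sos_a}\\
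\Lie_fv(t,x)&\in\Sigma[t(T-t),g^X]_{\le2\tilde d},\label{eq:sos_b}\\
-v(t,x)&\in\Sigma[h_\gamma]_{\le2d}.\label{eq:sos_c}
\end{align}
\end{subequations}
The \emph{product program} uses $g^\times$ in \eqref{eq:sos_a} and $h_\gamma^\times$ in \eqref{eq:sos_c}. Both programs are SDP feasibility problems.

Let $\gamma_d$ be the supremum of the feasible levels of the plain program. Let $\gamma^\times_{d,\kappa}$ be the same supremum for the product program, when the polynomials that are squared in \eqref{eq:sos_c} have degree at most $\kappa$ in $y$. Both values are at most $P^*$ by Lemma \ref{lem:sound}.

Feasibility at $\gamma$ implies feasibility at each $\gamma'<\gamma$, because $\gamma-c_j=(\gamma-\gamma')+(\gamma'-c_j)$. The two values can therefore be found by bisection.

\begin{remark}
For polynomial $c$, the bound $\gamma_d$ is at least the order-$d$ SOS bound of \cite{ms}. That program maximizes $\gamma_0$ subject to SOS certificates for $v(0,\cdot)\ge\gamma_0$, $\Lie_fv\ge0$, and $v(t,x)\le w(x)\le c(x,y)$. For $\gamma<\gamma_0$, the polynomial $(v-\gamma)/(\gamma_0-\gamma)$ solves \eqref{eq:sos}, since $\gamma-v=(\gamma-c)+(c-w)+(w-v)$. The multiplier of $\gamma-c$ in this solution is a constant.
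\end{remark}

\begin{theorem}
\label{thm:main}
Under A1--A3 there are constants $C,\kappa,\epsilon_0>0$, depending on the instance, such that for every $0<\epsilon\le\epsilon_0$ the level $P^*-\epsilon$ is feasible
\begin{enumerate}
\item[(a)] in the product program, at an order $d\le C\log^3(1/\epsilon)$ and with degree at most $\kappa$ in $y$;
\item[(b)] in the plain program, at an order $d\le C\log^9(1/\epsilon)$.
\end{enumerate}
Consequently, for all sufficiently large $d$,
\[
0\le P^*-\gamma^\times_{d,\kappa}\le\exp\big(-(d/C)^{1/3}\big),\qquad 0\le P^*-\gamma_d\le\exp\big(-(d/C)^{1/9}\big).
\]
\end{theorem}
\begin{proof}
See Section \ref{sec:proof}.
\end{proof}

\subsection{Numerical Considerations}

The number of Gram matrices in either program is independent of $d$. In part (a), those of \eqref{eq:sos_c} have size at most $\binom{n+1+d}{d}\binom{m+\kappa}{\kappa}=O(d^{n+1})$. This is the order of growth of the Liouville constraint \eqref{eq:sos_b}, so the unsafe point costs only a constant factor. Accuracy $\epsilon$ is reached with matrices of size $O(\log^{3n+3}(1/\epsilon))$.

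\begin{remark}
The constants come from Lemma \ref{lem:psatz} and compactness, and they are not explicit. They are not needed to run the programs, since taking $\kappa=d$ retains the rate in (a). The theorem concerns degree and matrix size. The certificates constructed below have a wide dynamic range, and no claim is made about their conditioning in fixed-precision arithmetic.
\end{remark}

\section{Construction of the Certificate}
\label{sec:proof}

The proof first refutes the level $P^*-\epsilon$ locally, using analytic squares. It then extracts from these refutations a single polynomial $H$ of the initial state. Finally, $H$ is carried along the flow, cut off, and approximated by a polynomial.

Throughout, $\gamma=P^*-\epsilon$ and $L=\log(1/\epsilon)$, with $\epsilon$ small. The letter $C$ and the symbol $O(\cdot)$ denote constants that depend only on the instance and may change from line to line.

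\subsection{Local Refutations}

Write $z=(t,x)$. Let $\Omega\subset\R^{1+n}$ be the open set of points whose solution can be continued to time $0$, and let $\psi(z)$ be the state of that solution at time $0$. The map $\psi$ is real analytic on $\Omega$, with $\Lie_f\psi=0$ and $\psi(0,x)=x$. Solutions may escape in finite time, so $\Omega$ need not contain $[0,T]\times X$.

Let $U\supset X_0$ be the open set of initial states whose solutions exist on $[0,T]$. Choose a polynomial $q_0$ with $q_0\ge2$ on $X_0$ and $q_0\le-3$ on $\{\norm{x}_2\le3\}\setminus U$. For large $N$, the polynomial $q=q_0-(\norm{x}_2^2/4)^N$ is at least $1$ on $X_0$ and at most $-3$ where $\norm{x}_2\ge3$. Thus $q\in\Sigma[g]$ by Putinar's theorem, and $\{q\ge-2\}$ is a compact subset of $U$. The tube
\[
W=\{(t,x(t\mid\xi)) : t\in[0,T],\ q(\xi)\ge-2\}
\]
is a compact subset of $\Omega$. Neither $q$ nor $W$ depends on $\epsilon$.

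For $z_0\in W$ and $\rho>0$, let $\A(z_0)$ be the ring of polynomials $a=\sum_\alpha a_\alpha(z)y^\alpha$ whose coefficients are bounded and holomorphic on the polydisc of radius $\rho$ about $z_0$. The norm $\norm{a}=\sum_\alpha\sup|a_\alpha|$ is submultiplicative. A \emph{representation} of $a$ over a list $F=(F_1,\dots,F_r)$ in $\A(z_0)$ is a finite sum
\[
a=\textstyle\sum_{j=0}^rF_j\sum_la_{jl}^2,\qquad F_0=1,\quad a_{jl}\in\A(z_0).
\]
Its \emph{weight} is $\sum_{j,l}\norm{a_{jl}}^2$, and its \emph{$y$-degree} is $\max_{j,l}\deg_ya_{jl}$. Weights add when representations are added. Multiplication by a sum of squares multiplies the weight by at most the weight of that sum. Also, $\norm{a}$ is at most the weight times $\max_j\norm{F_j}$.

\begin{lem}
\label{lem:local}
There is $\rho>0$ such that the following holds for all $z_0\in W$ and all small $\epsilon$. The components of $\psi$ and the entries of $F=(g\circ\psi,h_\gamma)$ lie in $\A(z_0)$ with norm at most $C$. Moreover, $-1$ has a representation over $F^\times$ of weight at most $\epsilon^{-C}$ and $y$-degree at most $C$.
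\end{lem}
\begin{proof}
Fix $z_1\in W$, introduce a real variable $\tau$, and consider the system
\begin{equation}
\label{eq:system}
g(\psi(z))\ge0,\qquad h_{P^*-\tau^2}(z,y)\ge0,\qquad\tau\neq0.
\end{equation}
A solution would give a feasible point of \eqref{eq:dist}, with $x_0=\psi(z)$, whose cost is below $P^*$. Hence there is none. Lemma \ref{lem:psatz}, with $u=(z-z_1,\tau)$, represents $-\tau^{2N}$ over the products of the constraints.

Only finitely many germs occur in this identity. They and $\psi$ are bounded and holomorphic on a polydisc of some radius $2\rho_1$ about $(z_1,0)$, whose real points project into $\Omega$. Set $\tau=\sqrt\epsilon$ and divide by $\epsilon^N$. This proves the claim with radius $\rho_1$ for all $z_0$ with $\norm{z_0-z_1}_\infty<\rho_1$. Finitely many such neighborhoods cover $W$.
\end{proof}

Fix this $\rho$. The next lemma certifies upper bounds in $\A(z_0)$.

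\begin{lem}
\label{lem:bound}
If $a\in\A(z_0)$, $\deg_ya\le\kappa$, and $M\ge2\norm{a}$, then $M-a$ has a representation over $1-\norm{y}_2^2$ of $y$-degree at most $\kappa$ and weight at most $C(1+\kappa)M$.
\end{lem}
\begin{proof}
The polynomial $1-y^{2\alpha}$ telescopes into $|\alpha|$ terms, each a squared monomial times some
\[
1-y_i^2=(1-\norm{y}_2^2)+\textstyle\sum_{j\neq i}y_j^2.
\]
Hence $1\pm y^\alpha=\frac12(1\pm y^\alpha)^2+\frac12(1-y^{2\alpha})$ has a representation of weight at most $C(1+|\alpha|)$. For a nonzero coefficient $a_\alpha$, put $M_\alpha=2\sup|a_\alpha|$. The functions $M_\alpha\pm a_\alpha$ have positive real part, so they are squares in $\A(z_0)$. Sum the identities
\[
M_\alpha-a_\alpha y^\alpha=\tfrac12(M_\alpha+a_\alpha)(1-y^\alpha)+\tfrac12(M_\alpha-a_\alpha)(1+y^\alpha)
\]
over $\alpha$, and add the constant $M-2\norm{a}$.
\end{proof}

\subsection{Splitting a Constraint}

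A variant of Newman's product writes a constraint as the difference of two rational sums of squares, the second of which is small where the constraint holds. For an integer $\ell\ge1$, define
\begin{equation}
\label{eq:newman}
\begin{aligned}
p(s)&=\textstyle\prod_{j=-\ell}^{\ell}(1+2^js)^\ell,\qquad D(s)=p(s)^2+p(-s)^2,\\
E(s)&=2^{-\ell}(1+s^2)D(s)-s\,p(-s)^2.
\end{aligned}
\end{equation}

\begin{lem}
\label{lem:newman}
The identity $sD(s)=E(-s)-E(s)$ holds. Each of
\[
p(-s)^2,\qquad D(s)-1,\qquad E(\pm s),\qquad(1+s^2)D(s)-E(\pm s)
\]
is a sum of two squares of polynomials of degree $O(\ell^2)$ whose coefficients have $\ell_1$ norm $e^{O(\ell^3)}$.
\end{lem}
\begin{proof}
The identity holds because $D$ is even. Next, $D(s)\ge p(|s|)^2\ge1$.

Clearly $E(s)\ge0$ for $s\le0$. If $0\le s\le2^{-\ell}$ or $s\ge2^\ell$, then $s\le2^{-\ell}(1+s^2)$, so again $E(s)\ge0$. Otherwise some $j$ in the product has $2^js\in[1,2]$. For this $j$ the ratio $|1-2^js|/(1+2^js)$ is at most $1/3$, and all other such ratios are at most $1$. Hence $p(-s)^2\le9^{-\ell}D(s)$ and $E(s)\ge0$. Finally,
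\[
(1+s^2)D(s)-E(s)\ge\big(\tfrac12(1+s^2)-|s|\big)D(s)\ge0.
\]

A nonnegative univariate polynomial is a sum of two squares. The listed polynomials have degree $O(\ell^2)$ and are bounded by $e^{O(\ell^3)}$ on $[-1,1]$, so the same is true of the polynomials being squared. Passing from this norm to the coefficient norm costs a factor exponential in the degree.
\end{proof}

For a list $F=(F_1,\dots,F_r)$, write
\[
D_i=D(F_i),\qquad E_i^+=E(-F_i),\qquad E_i^-=E(F_i),\qquad\Delta=\textstyle\prod_iD_i,\qquad\Delta_i=\prod_{j\neq i}D_j.
\]
Then
\begin{align}
F_iD_i&=E_i^+-E_i^-,\label{eq:split}\\
\textstyle\sum_iE_i^-\Delta_i&=\textstyle 2^{-\ell}\Delta\sum_i(1+F_i^2)-\sum_iF_i\,p(-F_i)^2\Delta_i.\label{eq:small}
\end{align}
Suppose that $r$ and the norms $\norm{F_i}$ are at most $C$. Substituting $F_i$ into Lemma \ref{lem:newman} then gives sums of squares of weight $e^{O(\ell^3)}$. In particular, $E_i^\pm$, $\Delta_i$, and $\Delta-1$ are such sums of squares.

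The first use of this splitting is to remove products. It is needed only for part (b) of Theorem \ref{thm:main}.

\begin{lem}
\label{lem:plain}
In Lemma \ref{lem:local}, the element $-1$ also has a representation over $F$ itself, of weight $e^{O(L^3)}$ and $y$-degree $O(L^2)$.
\end{lem}
\begin{proof}
Start from $-1=\sum_I\sigma_IF^I$. Write $a\preceq b$ when $b-a$ is a sum of squares. If $0\preceq a\preceq a'$ and $0\preceq b\preceq b'$, then $ab\preceq a'b'$. By \eqref{eq:split},
\[
F^I\Delta=\textstyle\prod_{i\in I}(E_i^+-E_i^-)\prod_{j\notin I}D_j.
\]
Expand this into at most $2^r$ terms. Those with a positive sign are sums of squares. A term with a negative sign contains some $E_i^-$, and for each $j\neq i$ its $j$-th factor is $\preceq(1+F_j^2)D_j$. Therefore
\[
-\Delta\succeq-S\textstyle\sum_iE_i^-\Delta_i,\qquad\text{where } S=2^r\prod_j(1+F_j^2)\sum_I\sigma_I.
\]
The element $S$ is a sum of squares of weight $\epsilon^{-O(1)}$ and does not depend on $\ell$. Adding $\Delta-\frac12$ to both sides and using \eqref{eq:small} gives
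\[
-\tfrac12\succeq\tfrac12(\Delta-1)+\Delta\Big(\tfrac12-2^{-\ell}S\textstyle\sum_i(1+F_i^2)\Big)+\sum_iF_i\,S\,p(-F_i)^2\Delta_i.
\]
Choose $\ell=O(L)$ so that $2^{-\ell}\norm{S\sum_i(1+F_i^2)}\le\frac14$. Lemma \ref{lem:bound} represents the large bracket over $1-\norm{y}_2^2$, which is an entry of $F$. Thus $-\frac12$ has a representation over $F$.

Only boundedly many sums and products of the representations in Lemmas \ref{lem:local}--\ref{lem:newman} were formed. This gives the bounds on the weight and the $y$-degree.
\end{proof}

\subsection{Separating the Initial and Unsafe Constraints}

From now on, $(\bar g,\bar h)$ denotes $(g^\times,h_\gamma^\times)$ in case (a), and $(g,h_\gamma)$ in case (b). Group the terms in Lemma \ref{lem:local} or Lemma \ref{lem:plain} by their initial constraints. At each $z_0\in W$ this gives
\begin{equation}
\label{eq:refute}
-1=s_0+\textstyle\sum_{i\ge1}s_i\cdot(\bar g_i\circ\psi),
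\end{equation}
where each $s_i$ has a representation over $\bar h$ of weight at most $A$ and $y$-degree at most $\kappa_0$. The numbers $A$ and $\kappa_0$ are independent of $z_0$, and satisfy
\begin{equation}
\label{eq:cases}
\text{(a)}\ \ \log A=O(L),\ \ \kappa_0=O(1);\qquad\qquad\text{(b)}\ \ \log A=O(L^3),\ \ \kappa_0=O(L^2).
\end{equation}
Enlarge $A$ if necessary so that $\log A\ge1+\kappa_0$, and put $\Lambda=\log^3A$.

The multipliers $s_i$ depend on time and on the unsafe point, which \eqref{eq:sos_a} does not permit. The next lemma removes this dependence. Its output is a Craig interpolant, as in \cite{dxz}, with control of the degree.

\begin{lem}
\label{lem:interp}
There is a polynomial $H\in\R[x]$, with coefficient norm $e^{O(\Lambda)}$, such that:
\begin{enumerate}
\item[(i)] $H-8\in\Sigma[\bar g]_{\le C\log^2A}$;
\item[(ii)] at every $z_0\in W$, the function $-H\circ\psi$ has a representation over $\bar h$ of weight $e^{O(\Lambda)}$ and $y$-degree at most $2\kappa_0+C$.
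\end{enumerate}
\end{lem}
\begin{proof}
Choose $M=CA$ so that $M\ge2\norm{s_i}$ for all $i$ and all $z_0$. Apply the splitting to the polynomial list $F=\bar g$, and set
\[
H_0=\Delta-M\textstyle\sum_iE_i^-\Delta_i,\qquad H=16H_0.
\]
This polynomial depends on $M$ and $\ell$, but not on $z_0$. By \eqref{eq:small},
\[
H_0-\tfrac12=\tfrac12(\Delta-1)+\Delta\Big(\tfrac12-2^{-\ell}M\textstyle\sum_i(1+\bar g_i^2)\Big)+M\sum_i\bar g_i\,p(-\bar g_i)^2\Delta_i.
\]
For a suitable $\ell=O(\log A)$, Lemma \ref{lem:absorb} places the large bracket in $\Sigma[1-\norm{x}_2^2]_{\le C}$. This proves (i). The coefficient bound follows from Lemma \ref{lem:newman}.

For (ii), compose $\Delta$, $\Delta_i$, and $E_i^\pm$ with $\psi$, keeping the same names. Multiply \eqref{eq:refute} by $\Delta$ and use \eqref{eq:split} to obtain
\[
-H_0\circ\psi=s_0\Delta+\textstyle\sum_is_iE_i^+\Delta_i+\sum_i(M-s_i)E_i^-\Delta_i.
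\]
Each $M-s_i$ has a representation over $\bar h$ by Lemma \ref{lem:bound}, of $y$-degree at most $2\kappa_0+C$. The factors $\Delta$ and $E_i^\pm\Delta_i$ are sums of squares of weight $e^{O(\Lambda)}$ that do not involve $y$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

Let $B=[0,T]\times[-1,1]^n$, and let $k\ge\Lambda$ be an integer to be chosen. No constant below depends on $k$. On $B$, define
\[
\chi=\theta_k(q\circ\psi),\qquad u=\chi^2\cdot(H\circ\psi),
\]
with both functions set to zero outside $\Omega$. They vanish outside the compact set $W\subset\Omega$, so they are smooth on $B$. Since $\Lie_f\psi=0$, also $\Lie_fu=0$. Lemma \ref{lem:approx} gives a polynomial $\tilde u$ with
\begin{equation}
\label{eq:utilde}
\deg\tilde u\le Ck,\qquad\norm{u-\tilde u}_{C^1(B)}\le e^{C\Lambda-k}.
\end{equation}
In particular, $|\Lie_f\tilde u|\le e^{C\Lambda-k}$ on $B$.

\paragraph{Initial constraint.} Put $\chi_0=\theta_k(q)$. Define $\zeta=(1-\chi_0)/\sqrt{-q}$ where $q<0$, and $\zeta=0$ elsewhere. Then $q\zeta^2=-(1-\chi_0)^2$, and therefore
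\begin{equation}
\label{eq:init}
u(0,\cdot)-4=\chi_0^2(H-8)+4(2\chi_0-1)^2+8q\zeta^2.
\end{equation}
The function $\zeta$ vanishes near any point with $q>-1$. About any point of $[-1,1]^n$ with $q\le-1$, the function $(-q)^{-1/2}$ is bounded and holomorphic on a polydisc of fixed radius. Hence Lemma \ref{lem:approx} applies to both $\chi_0$ and $\zeta$.

Substitute their approximants into the right side of \eqref{eq:init}. Since $q$ and $H-8$ lie in $\Sigma[\bar g]_{\le Ck}$, so does the result. It differs from $\tilde u(0,\cdot)-4$ by at most $e^{C\Lambda-k}$ on $[-1,1]^n$.

\paragraph{Unsafe constraint.} Let $\mathcal K$ be the convex cone of elements of $\Sigma[\bar h]$ whose squared polynomials have degree at most $Ck$ in $z$ and at most $2\kappa_0+C$ in $y$. Distances to $\mathcal K$ are measured in the sup norm on $B\times[-1,1]^m$. The local representations will be joined by a continuous partition of unity made of squares. For $w\in\R^{1+n}$, set
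\[
\beta_w(z)=\textstyle\prod_{j}\theta_k\big(-32(z_j-w_j)^2/\rho^2\big).
\]
This function is supported in the cube $\norm{z-w}_\infty\le\rho/4$, and equals $1$ when $\norm{z-w}_\infty\le\rho/8$. The number $I_k=\int\beta_w(z)^2\,dw$ is thus independent of $z$ and at least $1/C$.

If the cube about $w$ misses $W$, then $\beta_w^2u=0$. Otherwise choose $z_0\in W$ in this cube, and take the representation of Lemma \ref{lem:interp}(ii) at $z_0$. On $B\times\R^m$ it gives
\[
-\beta_w^2u=\textstyle\sum_j\bar h_j\sum_l(\beta_w\chi a_{jl})^2,\qquad\sum_{j,l}\norm{a_{jl}}^2\le e^{C\Lambda},
\]
where the products $\beta_w\chi a_{jl}$ are extended by zero outside the cube. The polydisc of radius $\rho/2$ about any point of the cube lies in the domain of the $a_{jl}$. Lemma \ref{lem:approx} therefore applies to each $y$-coefficient of $\beta_w\chi a_{jl}$, with constants independent of $w$. Summed over the coefficients, the error is at most $C\norm{a_{jl}}e^{-k}$. It follows that
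\[
\operatorname{dist}(-\beta_w^2u,\mathcal K)\le Ce^{-k}\textstyle\sum_{j,l}\norm{a_{jl}}^2\le e^{C\Lambda-k}.
\]

Distance to a convex cone is continuous and sublinear. Also $-u=I_k^{-1}\int(-\beta_w^2u)\,dw$, where the integrand is continuous in $w$ and vanishes outside a fixed bounded set. Hence $\operatorname{dist}(-u,\mathcal K)\le e^{C\Lambda-k}$. By \eqref{eq:utilde}, some element of $\mathcal K$ is within $e^{C\Lambda-k}$ of $-\tilde u$.

\paragraph{Absorbing the errors.} Three residuals remain: $\Lie_f\tilde u$ and the errors in the two preceding paragraphs. Each is a polynomial of degree at most $Ck$ that is bounded by $e^{C\Lambda-k}$ on its box. Choose $k=O(\Lambda)$ so large that
\[
(2Ck+2)^{1+n+m}e^{C\Lambda-k}\le\min(1,1/T).
\]
After time is rescaled, the constraints of these boxes follow in degree two from $t(T-t)$ and the ball constraints. Lemma \ref{lem:absorb} gives
\[
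\tilde u(0,\cdot)-3\in\Sigma[\bar g],\qquad\Lie_f\tilde u+1/T\in\Sigma[t(T-t),g^X],\qquad1-\tilde u\in\Sigma[\bar h].
\]
All three representations have degree $O(\Lambda)$, and the last has degree $O(1+\kappa_0)$ in $y$. Set
\[
v=\tilde u-2+t/T.
\]
Constraints \eqref{eq:sos_a} and \eqref{eq:sos_b} follow at once. Constraint \eqref{eq:sos_c} follows from
\[
-v=(1-\tilde u)+\big((T-t)^2+t(T-t)\big)/T^2.
\]
By \eqref{eq:cases}, case (a) has $\Lambda=O(L^3)$ and $\kappa_0=O(1)$, and case (b) has $\Lambda=O(L^9)$. This proves the theorem. \qed

\section{Examples}
\label{sec:examples}

The two lower bounds below use only pointwise inequalities. They therefore hold for every description of the sets, with or without products of constraints.

\subsection{A Scalar Linear System}

Take $\dot x=x$, $T=1$, $X=[-1,1]$, $X_0=[-\frac14,0]$, $X_u=[\frac12,1]$, and $c=(x-y)^2$. Trajectories from $X_0$ stay in $X$, and $P^*=\frac14$. Theorem \ref{thm:main} applies to this instance. Keeping the distance in the objective forces an algebraic error.

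\begin{theorem}
Let $v$ have degree at most $2d$, where $d\ge1$. Suppose that $v(0,\cdot)\ge\gamma$ on $X_0$, that $\Lie_fv\ge0$ on $[0,1]\times X$, and that $v\le c$ on $[0,1]\times X\times X_u$. Then $P^*-\gamma\ge a\,d^{-4}$ for an absolute constant $a>0$. In particular, the SOS program of \cite{ms} needs order $\Omega(\epsilon^{-1/4})$ for accuracy $\epsilon$ on this instance.
\end{theorem}
\begin{proof}
Assume $\gamma\ge0$, since otherwise the claim is clear, and put $\phi=v(0,\cdot)$. Monotonicity along trajectories gives $\phi(x)\le(\frac12-e^tx)^2$ for $|x|\le\frac14$ and $t\in[0,1]$. Thus $0\le\phi\le1$ on $X_0$.

Markov's inequality bounds $|\phi''|$ by $O(d^4)$ on $X_0$. Chebyshev's growth bound extends this to $|\phi''|\le Kd^4$ on $[-\frac14,\frac14d^{-2}]$, for an absolute constant $K\ge2$. Let $0<s\le\frac14d^{-2}$. Using $t=\log2$ at $x=s$ and $t=0$ at $x=-s$ gives
\[
-Kd^4s^2\le\phi(s)+\phi(-s)-2\phi(0)\le(\tfrac12-2s)^2+(\tfrac12+s)^2-2\gamma.
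\]
Hence $2(P^*-\gamma)\ge s-(Kd^4+5)s^2$. Take $s=1/(2Kd^4+10)$.
\end{proof}

\subsection{A Square in a Corner}

Take $n=m=2$, $f=0$, and $c=\norm{x-y}_2^2$. Let $X$ be the unit disc, and let
\[
X_0=[0,\tfrac14]^2,\qquad X_u=\{y:\norm{y}_2\le1,\ (y_1+\tfrac14)(y_2+\tfrac14)=0\}.
\]
Then $P^*=\frac1{16}$.

\begin{theorem}
On this instance, every polynomial solution of \eqref{eq:barrier} at level $P^*-\epsilon$ has degree $\Omega(\log(1/\epsilon))$ as $\epsilon\to0$.
\end{theorem}
\begin{proof}
The proof uses the following theorem of Sherstov \cite{sherstov}. Let $K$ be odd. Suppose that a polynomial in $(b,b')\in\{\pm1\}^K\times\{\pm1\}^K$ is positive when $\sum b_i>0$ and $\sum b_i'>0$, and negative otherwise. Then its degree is $\Omega(\log K)$.

Write $P^*-\epsilon=(\frac14-\delta)^2$ with $0<\delta\le\frac14$, so that $\delta\le4\epsilon$. Any $x\in[-\frac14,\frac14]^2$ with $\min(x_1,x_2)\le-\delta$ is within distance $\frac14-\delta$ of $X_u$, and thus has $v(0,x)\le0$. Let $K$ be the largest odd integer not exceeding $1/(4\delta)$. Substitute $x=(\sum b_i,\sum b_i')/(4K)$ into $v(0,x)-\frac12$. The result has the required signs, and its degree is at most $\deg v$.
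\end{proof}

\section{Extensions}
\label{sec:ext}

\subsection{Polyhedral Norms, Shapes, and Peaks}

A polyhedral norm distance has the form $c=\max_ja_j^\top(x-y)$. It satisfies A2, so Theorem \ref{thm:main} applies with one linear constraint per facet. This differs from the $L_1$ and $L_\infty$ lifts in \cite[Section 8.2]{ms}, which as written bound the norm of the \emph{mean} of $x-y$. Those lifts give valid lower bounds but need not converge to $P^*$. For $f=0$, $X_0=\{0\}$, and $X_u=\{-1,1\}$, the symmetric transport plan gives the value $0$, whereas $P^*=1$.

For a moving shape, let $x$ be the configuration. Let $S$ be a compact basic semialgebraic body, and let a polynomial map $\Phi(s;x)$ give the position of the body point $s\in S$. Use $(s,y)\in S\times X_u$ as the unsafe point, with a ball constraint appended, and use $c(\Phi(s;x),y)$ as the cost. If A1--A3 hold for the configuration dynamics, Theorem \ref{thm:main}(a) gives certificates of bounded degree in both $s$ and $y$. The matrices have size $O(d^{n+1})$, where $n$ counts only configuration variables.

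With $m=0$, problem \eqref{eq:dist} is peak estimation for the observable $-c$, and Theorem \ref{thm:main} applies unchanged. Constant uncertain parameters are covered by adjoining them to the state.

\subsection{Families of Systems}

The constants remain bounded when a system is varied until it touches the unsafe set.

\begin{theorem}
\label{thm:family}
Fix $T$ and sets satisfying A1. Let $f$ and $c_1,\dots,c_J$ be polynomials that also depend polynomially on a parameter $\lambda$ in a compact box $\Theta$. Suppose that for every $\lambda\in\Theta$, all trajectories from $X_0$ exist and remain in $X$ on $[0,T]$. Then the constants $C,\kappa,\epsilon_0$ of Theorem \ref{thm:main} can be chosen independently of $\lambda$.
\end{theorem}
\begin{proof}
The value $P^*(\lambda)$ is continuous. Its graph is defined from analytic functions by quantification over compact semialgebraic sets, so it is compact and subanalytic. The uniformization theorem \cite[Theorem 0.1]{bierstone} states that a closed subanalytic set is the image of a real analytic manifold under a proper analytic map. Hence there are a compact analytic manifold $\mathcal N$ and an analytic map $\nu\mapsto(\lambda(\nu),\pi(\nu))$ from $\mathcal N$ onto this graph.

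Let $U$ be the set of initial states whose solutions exist on $[0,T]$ for all $\lambda\in\Theta$. It is open because $\Theta$ is compact, so one polynomial $q$ serves for all $\lambda$. Denote the resulting tubes by $W_\lambda$. The map $\psi$ is jointly analytic in $(z,\lambda)$, and the set of pairs $(z,\nu)$ with $z\in W_{\lambda(\nu)}$ is compact.

In \eqref{eq:system}, use the data at $\lambda(\nu)$ and the level $\pi(\nu)-\tau^2$. This system has no solution, because $\pi(\nu)=P^*(\lambda(\nu))$. Apply Lemma \ref{lem:psatz} in the variables $(z,\nu,\tau)$, using a chart for $\nu$, and take a finite cover of the compact set of pairs. This proves Lemma \ref{lem:local} with constants independent of $\lambda$. The rest of Section \ref{sec:proof} uses only those constants, the fixed sets, $q$, and bounds on the degrees and coefficients of $f$ and the $c_j$.
\end{proof}

The distance of closest approach therefore controls the degree of an ordinary barrier certificate.

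\begin{cor}
In the setting of Theorem \ref{thm:family}, let $m=n$. There is a constant $C$ with the following property. If the trajectories for a parameter $\lambda$ stay at Euclidean distance at least $\delta>0$ from $X_u$, then some polynomial $v$ satisfies
\[
v(0,\cdot)-1\in\Sigma[g^\times],\qquad\Lie_fv\in\Sigma[t(T-t),g^X],\qquad-v\in\Sigma\big[(t(T-t),g^X(x),g^U(x))^\times\big],
\]
with all degrees at most $C\log^3(2+1/\delta)$. Without products, the same holds with $C\log^9(2+1/\delta)$.
\end{cor}
\begin{proof}
Apply Theorem \ref{thm:family} with $c=\norm{x-y}_2^2$ and $\epsilon=\min(\delta^2,\epsilon_0)$. Since $P^*-\epsilon\ge0$, the level $0$ is feasible at the stated order. Substituting $y=x$ in \eqref{eq:sos_c} removes every term that contains the level constraint.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

Under A1--A3, the distance of closest approach has SOS certificates whose degree is polylogarithmic in the inverse accuracy, regardless of how degenerate the optimal trajectories are. The certificates solve a barrier program in which the distance is a support constraint. With products of constraints, the worst-case growth of the degree lies between $\log(1/\epsilon)$ and $\log^3(1/\epsilon)$. Future work includes closing this gap, making the constants explicit, and studying numerical conditioning. Time-varying disturbances and infinite horizons are not covered, since the proof uses an analytic flow on a compact time interval.

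\appendix

\section{Proof of Lemma \ref{lem:psatz}}
\label{app:psatz}

Two published results are used, together with Tarski's quantifier elimination.
\begin{enumerate}
\item[R1] (Risler \cite{risler}) If $G\in\R\{u\}$ vanishes on the real zero germ of an ideal $\mathcal I$, then $G^{2N}+\sum_la_l^2\in\mathcal I$ for some $N$ and some $a_l\in\R\{u\}$.
\item[R2] (Formal Positivstellensatz \cite[Section 4.4]{bcr}) Let $F_1,\dots,F_r,G$ lie in a commutative ring. If no homomorphism to a real closed field makes all $F_i\ge0$ and $G\neq0$, then $G^{2N}+\sum_I\sigma_IF^I=0$ for some $N\ge0$ and sums of squares $\sigma_I$.
\end{enumerate}

First let $m=0$. If some $F_i(0)<0$, then $-1$ equals $F_i$ times a square, and the claim follows. Constraints with $F_i(0)>0$ hold near $0$ and can be dropped. Assume then that all $F_i(0)=0$.

Introduce variables $w_1,\dots,w_r$, and let $\mathcal I\subset\R\{u,w\}$ be generated by the $w_i^2-F_i$. The germ $G$ vanishes on the real zeros of $\mathcal I$, so R1 gives $G^{2N}+\sum_la_l^2\in\mathcal I$. By Weierstrass division, $\R\{u,w\}/\mathcal I$ is a free $\R\{u\}$-module whose basis is the squarefree monomials $w^I$. Write $a_l=\sum_Ia_{lI}w^I$ in this quotient. Comparing coefficients of the basis element $1$ gives $G^{2N}+\sum_{l,I}a_{lI}^2F^I=0$.

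Now let $m$ be arbitrary. By quantifier elimination, solvability in $y$ is equivalent, over every real closed field, to a finite disjunction of systems
\[
F_1'\ge0,\ \dots,\ F_s'\ge0,\qquad G'\neq0.
\]
Their entries are integer polynomials in the $y$-coefficients of the $F_i$ and $G$, and hence are elements of $\R\{u\}$. None of these systems has a real solution $u$ near $0$. By the case $m=0$, each is refuted by an identity in $\R\{u\}$. Thus none is satisfied under a homomorphism from $\R\{u\}$ to a real closed field. No homomorphism from $\R\{u\}[y]$ can then satisfy the original system, and R2 completes the proof. \qed

\section{Proofs of the Approximation Lemmas}
\label{app:approx}

Write $T_j$ and $U_j$ for the Chebyshev polynomials of the first and second kinds, and $T_\nu(z)=\prod_iT_{\nu_i}(z_i)$.

\begin{proof}[Proof of Lemma \ref{lem:approx}]
After an affine change of variables, $B=[-1,1]^N$. The function $V(\vartheta)=u(\cos\vartheta_1,\dots,\cos\vartheta_N)$ is smooth, periodic, and even in each variable.

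Fix a real point $\vartheta^0$ and put $z_0=\cos\vartheta^0$. In the local expression for $u$, replace each $\theta_k$ by its Taylor polynomial of order $k$ at $b(z_0)$. This does not change the derivatives of $V$ at $\vartheta^0$ up to order $k$. By \eqref{eq:cutoff}, each replaced factor has modulus at most $\exp(C_0k|b-b(z_0)|)\le e^{2C_0Kk}$. The modified function is therefore holomorphic and bounded by $Ae^{2C_0Krk}$ on a polydisc of fixed radius about $\vartheta^0$. Cauchy's estimate gives $|\partial_i^kV(\vartheta^0)|\le A(C_1k)^k$ for every $i$, where $C_1\ge1$ depends only on $B,\rho,K,r$.

The Fourier series of $V$ is the Chebyshev series $u=\sum_\nu u_\nu T_\nu$. Integrating by parts $k$ times gives
\[
|u_\nu|\le2^NA\,(C_1k/\norm{\nu}_\infty)^k\qquad(\nu\neq0).
\]
Let $\tilde u$ be the sum of the terms with $\norm{\nu}_\infty\le e^2C_1k$. There are $O(j^{N-1})$ indices with $\norm{\nu}_\infty=j$, and each has $\norm{T_\nu}_{C^1(B)}=O(j^2)$. Since $k\ge N+3$,
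\[
\norm{u-\tilde u}_{C^1(B)}\le CA\sum_{j>e^2C_1k}j^{N+1}\Big(\frac{C_1k}{j}\Big)^k\le CA(C_1k)^{N+3}e^{-2(k-N-3)}\sum_{j\ge1}j^{-2}\le C'Ae^{-k}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:absorb}]
The identities
\[
1\pm T_\nu=\tfrac12(1\pm T_\nu)^2+\tfrac12(1-T_\nu^2),\qquad
1-T_\nu^2=\sum_{i:\,\nu_i>0}(1-z_i^2)\,U_{\nu_i-1}(z_i)^2\prod_{j<i}T_{\nu_j}(z_j)^2
\]
represent $1\pm T_\nu$ by terms of at most twice the degree of $T_\nu$ in each variable. Write $p=\sum_\nu p_\nu T_\nu$. There are at most $(D+1)^N$ terms, and $|p_\nu|\le2^N\max|p|$, so $\sum|p_\nu|\le M$. Then
\[
M+p=\Big(M-\sum_\nu|p_\nu|\Big)+\sum_\nu|p_\nu|\big(1+\operatorname{sign}(p_\nu)T_\nu\big).
\]
In any group of variables, each $T_\nu$ that occurs has degree at most that of $p$.
\end{proof}

\end{document}
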